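# Sharp Constants in Nonlinear Approximation via Compositions: Sphere Packing and Weyl's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yang and Zhang proved that ReLU networks with three hidden layers of width $O(N)$ approximate every 1-Lipschitz function on $[0,1]^d$ with $L^1$ error at most $4\sqrt d\,N^{-2/d}$. Later work found the optimal rate $h=(N^2L^2\ln N)^{-1/d}$ for width $N$ and depth $L$, but not its prefactor. We determine the prefactor up to a factor $1+o(1)$ in high dimension. The optimal uniform error is
$$(1+o(1))\,\Delta_d^{1/d}\sqrt{\tfrac{d}{2\pi e}}\;h,$$
where $\Delta_d$ is the density of the best sphere packing of $\mathbb R^d$. Finding this prefactor is therefore equivalent to finding the exponent in the sphere packing problem. The optimal $L^2$ error is
$$(1+o(1))\sqrt{\tfrac{e}{2\pi d}}\;h,$$
and three hidden layers attain this constant with $N^{-2/d}$ in place of $h$. The optimal $L^1$ error is at least $\sqrt{2/\pi}-o(1)$ times the $L^2$ error. Between these norms, the $L^p$ error is $\min\{p,d\}\,h/\sqrt d$ up to absolute constants.

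**Key words.** ReLU networks, nonlinear approximation, Hölder continuity, sharp constants, sphere packing, Gaussian fields.

## 1. Introduction

An approximation rate says how the error falls as a network grows. In high dimension this says little without the prefactor: when the error is $CN^{-2/d}$, doubling $C$ multiplies the required width by $2^{d/2}$.

For this reason Shen, Yang and Zhang [1] emphasized explicit formulas. For Hölder functions of order $\alpha$ and constant one, and $d>1$, they obtained
$$\|f-\phi\|_{L^1([0,1]^d)}\le 2(2\sqrt d)^\alpha N^{-2\alpha/d} \tag{1.1}$$
with three hidden layers of width $O(N+dN^{2/d})$. They also showed, in $L^\infty$, that the exponent cannot be improved. We ask what the best formula of this kind is.

### 1.1. Problem Statement

Let $\mathcal N(N,L)$ be the set of ReLU networks on $\mathbb R^d$ with at most $L$ hidden layers, width at most $N$, and arbitrary weights. For $\alpha\in(0,1]$, let $\mathrm{Lip}(\alpha,d)$ consist of the functions on $[0,1]^d$ with $|f(x)-f(y)|\le|x-y|^\alpha$, where $|\cdot|$ is the Euclidean norm. We study
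$$E_p^\alpha(N,L)=\sup_{f\in \mathrm{Lip}(\alpha,d)}\ \inf_{\phi\in\mathcal N(N,L)}\|f-\phi\|_{L^p([0,1]^d)}$$
in the regime
$$d\to\infty,\qquad N^{1/d}\to\infty,\qquad L\le N. \tag{R}$$
Thus a term $o(1)$ is smaller than any given $\varepsilon$ once $d\ge M(\varepsilon)$ and $N\ge M(\varepsilon)^d$. This includes the case of a large fixed $d$ with $N\to\infty$. Note that (1.1) improves on a constant approximant only when $N$ is exponential in $d$.

Let $\omega_d$ be the volume of the unit ball, and put
$$n=N^2L^2\ln N,\qquad h=n^{-1/d},\qquad s_*=2(\Delta_d/\omega_d)^{1/d}h,\qquad \kappa=\sqrt{\tfrac{e}{2\pi d}}.$$
The length $s_*$ is the largest minimum distance of a configuration with $n$ points per unit volume.

### 1.2. Related work and contribution

For all depths $L\ge L_0$, where $L_0$ is an absolute constant, we prove under (R) that
$$E_p^\alpha=(\tfrac12+o(1))\,s_*^\alpha\qquad\text{if } p=\infty \text{ or } p/d\to\infty, \tag{1.2}$$
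$$E_2^1=(1+o(1))\,\kappa h,\qquad (\sqrt{2/\pi}-o(1))\,\kappa h\le E_1^1\le(1+o(1))\,\kappa h, \tag{1.3}$$
$$E_p^\alpha\asymp\big(\min\{p,d\}\,h/\sqrt d\,\big)^\alpha\qquad\text{for } 1\le p\le\infty. \tag{1.4}$$
The constants in (1.4) are absolute.

The bound (1.1) was extended to arbitrary depth in [2], following the deep narrow networks of [5]. The optimal rate $h^\alpha$ was reached in [3] with prefactor $131\sqrt d$, for a network with enlarged width and depth. Nagler [4] recently obtained the optimal rate for all smoothness orders with bounded weights and constants polynomial in $d$. Lower bounds in $L^p$ through the pseudo-dimension appear in [8, 9, 10]. None of these works identifies the prefactor. For $\alpha=1$ and large $d$ the comparison is as follows.

| Norm | Earlier prefactor | Optimal prefactor |
|---|---|---|
| $L^1$ | $4\sqrt d$ at rate $N^{-2/d}$ [1] | between $0.52/\sqrt d$ and $0.66/\sqrt d$ |
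| $L^2$ | $131\sqrt d$ [3] | $(1+o(1))\sqrt{e/(2\pi d)}$ |
| $L^\infty$ | $131\sqrt d$ [3] | $(1+o(1))\Delta_d^{1/d}\sqrt{d/(2\pi e)}$ |

The classical bounds $2^{-d}\le\Delta_d\le2^{-(0.599+o(1))d}$ (see [14]) place the last entry between $0.12\sqrt d$ and $0.16\sqrt d$. By (1.2), every exponential improvement of a packing bound improves the corresponding network bound, and conversely.

The scale $d^{-1/2}$ has appeared before in $L^2$. Hsu et al. [11] determine the width of random-feature networks for Lipschitz functions, up to constant factors in the exponent. Bizeul and Klartag [12] estimate the $L^2$ entropy of Lipschitz functions. The constant $\kappa$ comes from Weyl's law, which governs linear approximation of Sobolev balls; see [13]. What (1.3) adds is twofold. Networks attain $\kappa$ with $n$ of the order of their pseudo-dimension. No network beats $\kappa$, even on the smaller Lipschitz ball.

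We borrow several techniques:

- storage of a table in one weight matrix [1], and bit extraction [3, 18];
- shifted grids to remove the exceptional region [4, 20];
- greedy nets, as in nearest-neighbor compression [15];
- the Maurey–Pisier argument [16];
- random ball partitions [17].

### 1.3. Organization

Section 2 contains notation and lemmas. Section 3 proves the achievable bounds and then the matching lower bounds. Section 4 records what remains open.

## 2. Preliminaries

### 2.1. Notations

- $\sigma(t)=\max\{t,0\}$. The truncation of $t$ to $[-B,B]$ is $[t]_B=\sigma(t+B)-\sigma(t-B)-B$, and $[t]_\infty=t$.
- $\mu$ is Lebesgue measure, and $\mathbb B(x,r)$ is a closed Euclidean ball.
- $c$ and $C$ are positive absolute constants, unless a subscript shows a dependence.
- We use $\omega_d^{1/d}=(1+o(1))\sqrt{2\pi e/d}$ and $\omega_d^{1/d}\le\sqrt{2\pi e/d}$.
- Under (R), any fixed product of powers of $d$, $C^d$ and $1/h$ is $N^{o(1)}$.

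We use the following published results.

**(F1)** A ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\ln W)$ [6]. Hence $\mathcal N(N,L)$ has pseudo-dimension at most $Cn$ under (R). Let $\chi:\mathbb R\to[-B,B]$ be nondecreasing and let $0<\varepsilon\le B$. By Haussler's theorem [7], $\{\chi\circ\phi:\phi\in\mathcal N(N,L)\}$ has an $\varepsilon$-net of size at most $(CB/\varepsilon)^{Cn}$ in $L^1(\nu)$, for every probability measure $\nu$.

**(F2)** For $N,L\ge C$, every $\lambda$-Lipschitz function on $[0,1]$ is within uniform distance $C\lambda/(N^2L^2\ln N)$ of a network of width $N$ and depth $L$ [3, Theorem 1.1].

We also use the McShane extension of Hölder functions, Gaussian concentration, and the Sudakov–Fernique inequality [19].

### 2.2. Lemmas

The first lemma stores a table with many outputs at the full capacity $n$.

**Lemma 2.1.** *Let $C\le L\le N$, $1\le R\le\sqrt N$ and $MR\le n/C$. Every map $\{0,\dots,M-1\}\to\{0,1\}^R$ is the restriction of a network of width $N$ and depth $L$.*

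*Proof.* For a large absolute constant $C_1$, set
$$\Lambda=\lfloor L/C_1\rfloor,\quad A=\lfloor N/C_1\rfloor,\quad A'=\lfloor N/(C_1R)\rfloor,\quad \ell=\lfloor\tfrac14\log_2N\rfloor .$$
Then $\Lambda^2AA'\ell\ge M$. Write the input in mixed radix as $(t,a,b,j,k)$, with $t,j<\Lambda$, $a<A$, $b<A'$ and $k<\ell$. On integers, $1_{z\ge i}=\sigma(z-i+1)-\sigma(z-i)$. So five layers compute the indicator vectors of the five digits. We copy these through the later layers.

Let $y_r(t,a,b)\in[0,1)$ be the binary fraction whose $\Lambda\ell$ digits list the $r$-th output for all $(j,k)$. For each $t'<\Lambda$, use one layer with the neurons
$$\sigma\Big(\sum_{a'}y_r(t',a',b')1_{a=a'}-1_{t\ne t'}-1_{b\ne b'}\Big),\qquad b'<A',\ r\le R.$$
Running sums over $t'$ and $b'$ give the $R$ numbers $y_r(t,a,b)$.

Next apply $y\mapsto 2^\ell y-\lfloor2^\ell y\rfloor$ for $\Lambda$ rounds. On the finite set of possible values, each round takes $O(2^\ell)$ neurons per number. In round $j'$, add $\sigma(\lfloor2^\ell y\rfloor-2^\ell1_{j\ne j'})$ to an accumulator. This selects block $j$. Each binary digit of that block is a linear combination of the same $O(2^\ell)$ neurons, and one more gate selects digit $k$.

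The width is $O(\Lambda+A+RA'+R2^\ell)\le N$, and the depth is $O(\Lambda)\le L$. ∎

**Lemma 2.2.** *Assume (R) and $L\ge L_0$. Let $1\le R\le N^{1/3}$ and $RK^d\le n/d^9$. For large $d$, networks of width $N/d^2$ and depth $L/2$ can implement each of the following on $\theta\in\{0,\dots,K-1\}^d$:*

1. *any map into $\{0,1\}^R$;*
2. *a function $\hat f$ with $|\hat f(\theta)-f(x_0+H\theta)|\le H^\alpha$, for given $f\in\mathrm{Lip}(\alpha,d)$, $x_0\in\mathbb R^d$ and $H\in[1/K,1]$.*

*Here $f$ is extended to $\mathbb R^d$ by nearest-point projection onto the cube.*

*Proof.* Take $N'=\lfloor N/d^2\rfloor$ and $L'=\min\{\lfloor L/2\rfloor,N'\}$. Then $n':=N'^2L'^2\ln N'\ge cn/d^8$. Part (1) is Lemma 2.1 applied to the index $\sum_i\theta_iK^{i-1}$.

For (2), place the value $f(x_0+H\theta)$ at the integer $\theta_1+2K\sum_{i\ge2}\theta_iK^{i-2}\in[0,2K^d)$, and interpolate linearly. Within a row the slope is at most $H^\alpha$. Between rows it is at most $\sqrt d/K\le\sqrt d\,H^\alpha$. By (F2), the interpolant is approximated with error at most $CK^d\sqrt d\,H^\alpha/n'\le H^\alpha$. ∎

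For $\xi\in\mathbb N_0^d$, let $\psi_\xi(y)$ be the $L^2([0,1]^d)$-normalized multiple of $\prod_i\cos(\pi\xi_iy_i)$. For fixed $T\ge1$, let $V_T$ be the span of the $\psi_\xi$ with $|\xi|<T\sqrt d$. Write $m_T$ for its dimension and $\Pi_T$ for the orthogonal projection onto it.

**Lemma 2.3.**

1. *$m_T^{1/d}\le\frac12(T+1)\sqrt d\,\omega_d^{1/d}\le 3(T+1)$.*
2. *If $F$ is 1-Lipschitz, then $\|F-\Pi_TF\|_2\le1/(\pi T\sqrt d)$, and $|\langle F,\psi_\xi\rangle|\le1$ for $\xi\neq0$.*
3. *For fixed $A>1$ and any $K\in\mathbb N^+$, the functions $\psi_\xi(Kx)$ with $|\xi|<T\sqrt d$ are within uniform distance $A^{-d}$ on the cube of linear combinations of $C_{T,A}^dK$ common first-layer neurons.*

*Proof.* For (1), the disjoint cubes $\xi+[0,1)^d$ lie in the positive orthant of $\mathbb B(0,(T+1)\sqrt d)$. Part (2) follows from $\sum_\xi\pi^2|\xi|^2\langle F,\psi_\xi\rangle^2=\|\nabla F\|_2^2\le1$.

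For (3), $\psi_\xi(Kx)$ is a multiple, at most $2^{d/2}$, of the average of $\cos(\pi K\xi'\cdot x)$ over the sign changes $\xi'$ of $\xi$. Interpolate each cosine piecewise linearly on an exponentially fine mesh. ∎

The next lemma passes from $L^2$ to $L^p$ by truncating differences of approximants.

**Lemma 2.4.** *Let $d\ge2$ and $1\le p\le d$. There are $J\le d$ and thresholds $B_0,\dots,B_{J-1}$ with the following property. Every 1-Lipschitz $F$ on $[0,1]^d$ with $|F|\le2\sqrt d$ is within $L^p$ distance $Cp/\sqrt d$ of a function $\sum_{j<J}[G_j]_{B_j}$, where $G_j\in V_1$ and $\|G_j\|_2\le4\sqrt d$.*

*Proof.* Extend $F$ evenly and 2-periodically in each variable. Put $P_tF(x)=\mathbb EF(x+\sqrt tZ)$, with $Z$ standard Gaussian. Then
$$P_tF(x)-F(x)=\sqrt t\int_0^1\mathbb E\big[\nabla F(x+\tau\sqrt tZ)\cdot Z\big]\,d\tau .$$
If $x$ is uniform on the torus, then $x+\tau\sqrt tZ$ is independent of $Z$. By Jensen's inequality, the mean of $e^{\lambda(P_tF-F)}$ is at most $e^{\lambda^2t/2}$ for all real $\lambda$. Hence $\mu\{|P_tF-F|>u\}\le2e^{-u^2/(2t)}$.

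For $v\ge1$, take $t=v/d$ and $g^{(v)}=\Pi_1P_tF$. Since $P_t\psi_\xi=e^{-\pi^2|\xi|^2t/2}\psi_\xi$, Lemma 2.3 gives $\|P_tF-g^{(v)}\|_2\le e^{-v}/\sqrt d$. With Chebyshev's inequality,
$$\mu\{|F-g^{(v)}|>3v/\sqrt d\}\le3e^{-2v}.$$

Let $a_j=3\cdot2^jp/\sqrt d$, and let $J\ge0$ be the first index with $a_J\ge2\sqrt d$. Put $g_j=g^{(2^jp)}$ for $j<J$, and $g_J=0$. Define
$$g=\sum_{j<J}[g_j-g_{j+1}]_{3a_j}.$$

Given $x$, let $i$ be the least index such that $|F(x)-g_j(x)|\le a_j$ for all $i\le j\le J$. The terms with $j\ge i$ are not truncated, and they sum to $g_i(x)$. The others contribute at most $3a_i$. Thus $|F(x)-g(x)|\le4a_i$.

A given value $i\ge1$ occurs on a set of measure at most $3e^{-2^ip}$. Therefore
$$\|F-g\|_p\le4a_0\Big(1+3\sum_{i\ge1}2^ie^{-2^i}\Big)\le Cp/\sqrt d. \qquad ∎$$

The packing density enters through the following local count.

**Lemma 2.5.** *Let $0<\delta\le1$, let $Q$ be a cube of side $H$, and let $s\le\delta^2H\sqrt d$. Every $s$-separated set $P\subset Q+\mathbb B(0,s)$ satisfies*
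$$|P|\le e^{13\delta d}\,\frac{H^d\Delta_d}{\omega_d(s/2)^d}.$$

*Proof.* Let $D$ be the number of $\xi\in\mathbb Z^d$ with $|\xi|\le\delta\sqrt d$. Then
$$D\le e^{\delta d}\Big(\sum_{k\in\mathbb Z}e^{-k^2/\delta}\Big)^d\le e^{5\delta d}.$$

Suppose first that $P$ lies in a cube of side $(1+2\delta)H$. A maximal set $\Gamma\subset\mathbb Z^d$ with mutual distances greater than $\delta\sqrt d$ has lower density at least $1/D$. Consider the translates $P+(1+3\delta)H\xi$ for $\xi\in\Gamma$. Two of them are at distance at least $\delta H|\xi-\xi'|\ge s$. So their union is the set of centers of a packing by balls of radius $s/2$, and
$$|P|\,\omega_d(s/2)^d\le D(1+3\delta)^dH^d\Delta_d.$$

In general, round $z/(\delta H)$ toward zero for $z\in\mathbb B(0,s)$. This covers $Q+\mathbb B(0,s)$ by $D$ cubes of side $(1+2\delta)H$. Finally, $D^2(1+3\delta)^d\le e^{13\delta d}$. ∎

**Lemma 2.6.** *There is an absolute constant $C_0$ such that the following holds under (R). Let finitely many measurable sets $A_i\subset[0,1]^d$ have mutual distances at least $s$ and total measure $\beta>0$. If $\mu(A_i)\le\beta/(C_0n)$ for all $i$, then*
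$$E_p^\alpha\ge\tfrac12s^\alpha(\beta/4)^{1/p}.$$

*Proof.* Let $\nu$ be normalized Lebesgue measure on $\bigcup A_i$. Put $S=\sum_i\epsilon_i1_{A_i}$, with independent random signs $\epsilon_i$. For fixed $u$ with $|u|\le1$, Hoeffding's inequality gives
$$\mathbb P\Big(\int Su\,d\nu\ge\tfrac14\Big)\le e^{-C_0n/32}.$$
Take a union bound over a $\frac14$-net of the functions $\operatorname{sgn}\phi$, with $\operatorname{sgn}0=1$, using (F1). For large $C_0$, some choice of signs has $\int S\operatorname{sgn}\phi\,d\nu\le\frac12$ for every network $\phi$. So every $\phi$ has the wrong sign on a set of Lebesgue measure at least $\beta/4$. The function $\frac12s^\alpha S$ on $\bigcup A_i$ extends to an element of $\mathrm{Lip}(\alpha,d)$. ∎

## 3. Main Results

We first construct networks, and then show that their prefactors cannot be lowered. Theorems 3.1 and 3.2 together give (1.2)–(1.4), since $E_p^\alpha$ is nondecreasing in $p$.

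### 3.1. Achievable Prefactors

**Theorem 3.1.** *Assume (R) and $L\ge L_0$. Then:*

1. *$E_\infty^\alpha(N,L)\le(\frac12+o(1))s_*^\alpha$.*
2. *$E_2^1(N,L)\le(1+o(1))\kappa h$. With three hidden layers, $E_2^1(N,3)\le(1+o(1))\kappa N^{-2/d}$.*
3. *$E_p^\alpha(N,L)\le C(\min\{p,d\}h/\sqrt d)^\alpha$ for all $1\le p\le\infty$.*

*Proof.*

**Step 1: The uniform norm.** Fix $0<\delta\le1/30$, and assume without loss of generality that $0\le f\le\sqrt d$. Put
$$s=e^{14\delta}s_*,\qquad \eta=\delta s^\alpha,\qquad K=\lfloor\delta^2/h\rfloor+1,\qquad H=1/(K-1).$$
Since $2^{-d}\le\Delta_d\le1$, we eventually have
$$\sqrt d\,h/5\le s\le\sqrt d\,h,\qquad h/\delta^2\le H\le2h/\delta^2 .$$

**Step 1.1: Choose a packing adapted to $f$.** Let $z_1$ maximize $f$ on the cube. Inductively, let $z_{i+1}$ maximize $f$ among the points at distance at least $s$ from $z_1,\dots,z_i$. Stop when no such point remains. The resulting finite set $P$ is $s$-separated. Moreover,
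$$\text{every } x\in[0,1]^d \text{ has some } z\in P \text{ with } |x-z|<s \text{ and } f(z)\ge f(x). \tag{3.1}$$
Indeed, take the first $z_i$ at distance less than $s$ from $x$. The point $x$ was eligible when $z_i$ was chosen.

By (3.1), the largest value of $f$ on $P\cap\mathbb B(x,s)$ lies between $f(x)$ and $f(x)+s^\alpha$. We implement this maximum and subtract about $s^\alpha/2$.

**Step 1.2: Store the packing.** For $j=0,\dots,d$, consider the grid of cells of side $H$ with lower corners
$$H\theta-\tfrac{jH}{d+1}(1,\dots,1),\qquad\theta\in\{0,\dots,K-1\}^d.$$
Each grid covers the unit cube. For each cell that meets the cube, list the points of $P$ within distance $s$ of it. By Lemma 2.5, the list has at most
$$m=\lfloor e^{-\delta d}nH^d\rfloor\le(2/\delta^2)^d$$
entries. Repeat entries so that it has exactly $m$.

Round each listed $z$, relative to the corner of the cell, to a point $\tilde z$ with coordinate errors at most $\delta s/\sqrt d$. This takes $O_\delta(\ln d)$ bits per coordinate.

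Let $\hat f(\theta)$ be the approximate corner value from Lemma 2.2. Choose $\tilde v\in[f(z),f(z)+\eta]$ with $\tilde v-\hat f(\theta)\in\eta\mathbb Z$. This takes $O_\delta(1)$ bits, because
$$|f(z)-\hat f(\theta)|\le(\sqrt dH+s)^\alpha+H^\alpha\le C_\delta s^\alpha.$$

A cell therefore needs $R\le md^2=N^{o(1)}$ bits. Since $K\to\infty$, we have $RK^d\le ne^{-\delta d+o(d)}$. Lemma 2.2 applies, and the $d+1$ tables run in parallel within width $N/2$.

**Step 1.3: Locate the input.** Put $\tau=H/(4(d+1))$. For each grid $j$, the first layer computes two things from univariate piecewise linear functions of the coordinates:

- a vector that equals the cell index $\theta$ whenever $x$ is at distance at least $\tau$ from all grid hyperplanes;
- a penalty $\pi_j(x)\ge0$, which is at least $1$ when that distance is at most $\tau$, and is $0$ when it is at least $2\tau$.

This uses $O(d^2K)$ neurons in total. Each coordinate of $x$ is at distance less than $2\tau$ from at most one of the $d+1$ grids. Hence $\pi_j(x)=0$ for some $j$.

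We copy $x$, the indices and the penalties through the table layers. The tables return continuous functions $\tilde z_{ji}(x)$ and $\tilde v_{ji}(x)$ for $i\le m$. They are the correct entries whenever $\pi_j(x)<1$.

**Step 1.4: Take the maximum.** Choose a piecewise linear $q$ with $O_\delta(1/h)$ pieces such that $t^2\le q(t)\le t^2+\delta s^2/d$ on $[-2,2]$. Let $M$ bound every $|\tilde v_{ji}|$ on the cube. Define
$$w_{ji}=\frac1{\delta s^2}\,\sigma\Big(\sum_{k=1}^dq\big(x_k-(\tilde z_{ji})_k\big)-(1+4\delta)s^2\Big),\qquad u_{ji}=\tilde v_{ji}-M(w_{ji}+\pi_j).$$

If $\pi_j\ge1$ or $w_{ji}\ge1$, then $u_{ji}\le0$. Otherwise the entry is correct, and its center $z$ satisfies $|x-z|\le(1+4\delta)s$. Conversely, $w_{ji}=0$ for a correct entry with $|x-z|\le s$. By (3.1), the function $u=\max\{0,\max_{j,i}u_{ji}\}$ therefore satisfies
$$f\le u\le f+((1+4\delta)s)^\alpha+\eta\le3\sqrt d .$$

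Two more layers compute
$$\phi=\sum_{l=0}^{\lceil3\sqrt d/\eta\rceil}\min\Big\{\eta,\ \sum_{j,i}\sigma(u_{ji}-l\eta)\Big\}.$$
The $l$-th term is at least $\min\{\eta,\sigma(u-l\eta)\}$, and it vanishes when $l\eta\ge u$. So $u\le\phi\le u+\eta$.

The layers in this step have width $N^{o(1)}$, and their number is an absolute constant. After subtracting $\frac12((1+4\delta)s)^\alpha$, the uniform error is at most $(\frac12+O(\delta))s_*^\alpha$. Letting $\delta\to0$ proves (1).

**Step 2: From one cube to the whole grid.** Fix $T$, and let $p<\infty$. Suppose every 1-Lipschitz $F$ with $|F|\le2\sqrt d$ is within $L^p$ distance $\varepsilon$ of a function $\sum_{j<J}[G_j]_{B_j}$. Here $J\le d$, the thresholds $B_j\in(0,\infty]$ do not depend on $F$, and $G_j\in V_T$ has $\|G_j\|_2\le4\sqrt d$. We claim that
$$E_p^1(N,L)\le(1+o(1))(\varepsilon+2^{-d})\,m_T^{1/d}\,h. \tag{3.2}$$

Take $K=\lfloor(n/(d^{12}m_T))^{1/d}\rfloor$ and $H=1/K$. Apply the hypothesis on each cell to
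$$F_\theta(y)=K\big(f((\theta+y)/K)-\hat f(\theta)\big),\qquad y\in[0,1]^d.$$
Round the coefficients of the $G_j$ to $O_T(d)$ bits, and replace the $\psi_\xi$ by the networks of Lemma 2.3(3). This can be done while changing the approximant by at most $2^{-d}$ uniformly. Each cell needs at most $d^3m_T$ bits, so Lemma 2.2 applies.

The first layer computes $\theta=\lfloor Kx\rfloor$ and $y=Kx-\theta$ outside a set of arbitrarily small measure. After the table layers, we multiply bits $\beta$ by basis functions using
$$\beta t=\sigma(t-B+2B\beta)-B\beta\qquad(|t|\le B).$$
Summation and truncation then give the local approximant. We divide it by $K$ and add $\hat f(\theta)$. These operations need width $C_T^d$ and a number of layers bounded by an absolute constant.

Finally, truncate the output to the range of $f$. The exceptional set then contributes arbitrarily little to the error, which proves (3.2).

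**Step 3: The $L^2$ norm.** Apply (3.2) with the single term $\Pi_TF$ and $\varepsilon=1/(\pi T\sqrt d)$. By Lemma 2.3,
$$\varepsilon\,m_T^{1/d}\le(1+1/T)\frac{\omega_d^{1/d}}{2\pi}\le(1+1/T)\,\kappa. \tag{3.3}$$
Letting $T\to\infty$ proves the first claim of (2).

**Step 4: Three hidden layers.** Put
$$K_1=\lfloor(N/(2m_T))^{1/d}\rfloor,\qquad K_2=\lfloor(N/2)^{1/d}\rfloor,\qquad K=K_1K_2.$$
Write each cell index as $\theta=K_2a+b$, with $a\in\{0,\dots,K_1-1\}^d$ and $b\in\{0,\dots,K_2-1\}^d$.

On each cell, the functions $\psi_\xi(Kx)$ equal the local cosine basis up to sign. Let $\sum_\xi c_\xi(a,b)\psi_\xi(Kx)$ be the local projection of $f$. Its $L^2$ error over the cube is at most $1/(\pi T\sqrt dK)$, and $|c_\xi|\le1/K$ for $\xi\ne0$.

The first layer computes approximations $\tilde\psi_\xi$ of $\psi_\xi(Kx)$ within $2^{-d}/m_T$, with $\tilde\psi_0=1$. Using ramps with values in $[0,1]$, it also computes all indicators $1_{\theta_i=k}$ outside a set of small measure. This needs $C_T^dK\le N$ neurons. The Hamming distances $U_{a'}$ from $a$ to $a'$, and $U'_{b'}$ from $b$ to $b'$, are affine in these outputs.

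Let $B$ bound all $|\tilde\psi_\xi|$. The second layer copies the $U'_{b'}$ and computes
$$\sigma(\tilde\psi_\xi+B-2BU_{a'})=(\tilde\psi_\xi+B)1_{a=a'}.$$
Its width is $K_2^d+m_TK_1^d\le N$. The neurons with $\xi=0$ supply $1_{a=a'}$. So each function $g_{b'}=\sum_\xi c_\xi(a,b')\tilde\psi_\xi$ is affine in the second layer.

Let $M$ bound all $|g_{b'}|$. The third layer gives
$$\sum_{b'}\sigma(g_{b'}+M-2MU'_{b'})-M=g_b .$$
The network stays bounded as the ramps steepen, so the exceptional set is negligible. Since $K=(1-o(1))(N^2/m_T)^{1/d}$, inequality (3.3) completes the proof of (2).

**Step 5: General $p$.** For $p\ge d$, part (3) follows from (1). For $p\le d$ and $\alpha=1$, combine Lemma 2.4 with (3.2).

For $\alpha<1$ and $t>0$, the function $\min_y\{f(y)+t^{\alpha-1}|x-y|\}$ is $t^{\alpha-1}$-Lipschitz and within $t^\alpha$ of $f$. Hence $E_p^\alpha\le t^\alpha+t^{\alpha-1}E_p^1$. Take $t$ equal to the bound just proved for $E_p^1$. ∎

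### 3.2. Unachievable Prefactors

Let $\gamma_p$ be the $L^p$ norm of a standard normal variable, so that $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$.

**Theorem 3.2.** *Assume (R), with any depth $1\le L\le N$. Then:*

1. *If $p=\infty$ or $p/d\to\infty$, then $E_p^\alpha(N,L)\ge(\frac12-o(1))s_*^\alpha$.*
2. *If $1\le p\le2$, then $E_p^1(N,L)\ge(\gamma_p-o(1))\kappa h$.*
3. *$E_p^\alpha(N,L)\ge c(\min\{p,d\}h/\sqrt d)^\alpha$ for all $1\le p\le\infty$.*

*Proof.* Fix a small $\delta>0$.

**Step 1: Dense packings.** Put $s=(1-\delta)s_*$. Take a periodic packing by balls of radius $s/2$ with density at least $\Delta_d/2$. Shrink each ball about its center by the factor $\delta$. By averaging, some translate of the shrunken balls covers a measure $\beta\ge\delta^d\Delta_d/2$ of the cube.

The shrunken balls are at mutual distance at least $(1-\delta)s$. Each has volume
$$\omega_d(\delta s/2)^d=\delta^d(1-\delta)^d\Delta_d/n\le2(1-\delta)^d\beta/n.$$
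For large $d$, Lemma 2.6 gives
$$E_p^\alpha\ge\tfrac12\big((1-\delta)^2s_*\big)^\alpha\big((\delta/2)^d/8\big)^{1/p}.$$
The last factor tends to one when $p/d\to\infty$. This proves (1).

**Step 2: A Gaussian target.** Put
$$a=e^\delta\sqrt{2\pi/e}\,/h,\qquad \lambda=a\sqrt d=e^\delta/(\kappa h).$$
Let $G$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $e^{-a^2|x-y|^2/2}$. Its spectral density $\rho$ is the density of $N(0,a^2I)$.

Write $G=G_0+G_1$, with independent stationary parts. The spectral density of $G_0$ is the restriction of $\rho$ to $|\xi|^2<(1-\delta)a^2d$, and $G_1$ carries the remaining frequencies. The variance of $G_0(x)$ tends to zero. By Plancherel's theorem, every $u\in L^2([0,1]^d)$ satisfies
$$\operatorname{Var}\langle G_1,u\rangle\le v\|u\|_2^2,\qquad v=(2\pi)^d(2\pi a^2)^{-d/2}e^{-(1-\delta)d/2}=\frac{e^{-\delta d/2}}{n}. \tag{3.4}$$
Choose $B=B(\delta)\ge1$ so that $\|Z-[Z]_B\|_2\le\delta/2$ for a standard normal variable $Z$.

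**Step 2.1: No network approximates the field.** For fixed $u$, let $\Phi_u=\|[G_1]_B-u\|_p$. Since $p\le2$, this is a 1-Lipschitz function of $G_1\in L^2$. By (3.4) and Gaussian concentration, its variance is at most $v$, and
$$\mathbb P(\Phi_u<\mathbb E\Phi_u-\delta)\le e^{-\delta^2/(2v)}.$$

A symmetric random variable $Y$ satisfies $\mathbb E|Y-t|^p\ge\mathbb E|Y|^p$ for all real $t$. Therefore $(\mathbb E\Phi_u^p)^{1/p}\ge\gamma_p-\delta/2-o(1)$. It follows that $\mathbb E\Phi_u\ge\gamma_p-\delta$ for large $d$, uniformly in $u$.

By (F1), the truncated networks $[\phi]_B$ have an $L^2$ net of radius $\delta$ and size at most $e^{C_\delta n}$. Since $1/v=ne^{\delta d/2}$, a union bound shows that, with probability tending to one,
$$\|[G_1]_B-[\phi]_B\|_p\ge\gamma_p-3\delta\qquad\text{for all }\phi\in\mathcal N(N,L). \tag{3.5}$$

**Step 2.2: The field is almost $\lambda$-Lipschitz.** Call $x$ *good* if $|\nabla G|\le(1+\delta)\lambda$ throughout $\mathbb B(x,2B/\lambda)$. We show that a given point is good with probability $1-o(1)$.

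Rescale so that $a=1$ and $x=0$. Consider $X_{y,u}=u\cdot\nabla G(y)$ for $|u|=1$ and $|y|\le2B/\sqrt d$. These variables have variance one. With $z=y-y'$,
$$\mathbb EX_{y,u}X_{y',u'}=e^{-|z|^2/2}\big(u\cdot u'-(u\cdot z)(u'\cdot z)\big).$$
Consequently
$$\mathbb E(X_{y,u}-X_{y',u'})^2\le|u-u'|^2+3|y-y'|^2.$$

Compare $X$ with the process $u\cdot Z_1+\sqrt3\,y\cdot Z_2$, where $Z_1,Z_2$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality gives
$$\mathbb E\sup X\le\sqrt d+2\sqrt3B.$$
By Gaussian concentration, $\mathbb P(\sup X>(1+\delta)\sqrt d)\to0$, as claimed.

On the good points, $[G]_B$ is $(1+\delta)\lambda$-Lipschitz. For points at distance at most $2B/\lambda$, this follows from the gradient bound. For more distant points, it follows from $|[G]_B|\le B$.

Extend $[G]_B$ from the good points to a $(1+\delta)\lambda$-Lipschitz function $F$ on the cube with $|F|\le B$. Then
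$$\|F-[G_1]_B\|_p\le\|G_0\|_2+2B\,\mu\{x\in[0,1]^d: x\text{ is not good}\}^{1/2},$$
and the right side tends to zero in probability.

By (3.5), some realization therefore has
$$\|F-\phi\|_p\ge\|F-[\phi]_B\|_p\ge\gamma_p-4\delta$$
for every network $\phi$. Dividing by $(1+\delta)\lambda$ and letting $\delta\to0$ proves (2).

**Step 3: Random balls.** Let $q=\min\{p,d\}$ and $M=eC_0n$. Define $r_1$ by $M\omega_dr_1^d=1$, and put $r_0=(1-q/(2d))r_1$. Take a Poisson process of intensity $M$ in $\mathbb R^d$. For each of its points $z$, let $A_z$ be the set of $x\in[0,1]^d$ such that $|x-z|\le r_0$ and no other point of the process is within distance $r_1$ of $x$.

These sets are at mutual distance at least $r_1-r_0\ge cqh/\sqrt d$. Their union has expected measure $e^{-1}(r_0/r_1)^d$. Choose a realization whose total measure $\beta$ is at least this large. Then $\beta\ge2^{-q}/e$, and
$$\mu(A_z)\le(r_0/r_1)^d/M\le\beta/(C_0n).$$
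Since $(\beta/4)^{1/p}\ge1/(8e)$, Lemma 2.6 proves (3). ∎

The proof of Theorem 3.2 uses only the pseudo-dimension. The same lower bounds therefore hold for every class of measurable functions with pseudo-dimension $O(n)$.

**Corollary 3.3.** *Assume (R), $L\ge3$, and $\ln L+\ln\ln N=o(d)$. Then*
$$E_2^1(N,L)=(1+o(1))\sqrt{\tfrac{e}{2\pi d}}\;N^{-2/d}.$$

*Proof.* Here $h=(1+o(1))N^{-2/d}$. Combine the three-layer bound in Theorem 3.1(2) with Theorem 3.2(2). ∎

In this range, going beyond the three hidden layers of [1] improves neither the rate nor the leading constant in $L^2$.

## 4. Conclusions

For Lipschitz functions in high dimension, the explicit $L^1$ bound (1.1) can be improved by a factor of order $d$ at the same depth, and no further at any bounded depth when $\ln\ln N=o(d)$. The $L^1$ and $L^\infty$ errors, used in [1] for the upper and lower bounds respectively, share a rate but differ by a factor of order $d^\alpha$. The exact leading constant is the Weyl constant in $L^2$, and it is given by the sphere packing density in $L^\infty$.

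Three questions remain open. In $L^1$, our upper and lower constants differ by the factor $\sqrt{\pi/2}\approx1.25$. For other finite $p=O(d)$ with $p>2$, and for $\alpha<1$ with $p=O(d)$, we obtain the error only up to absolute constants. We also do not know the least depth at which the sphere packing constant is attained.
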